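# Scalable global state synchronization of at most weakly unstable discrete-time multi-agent systems with input saturation via linear periodic protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers global state synchronization of identical discrete-time linear agents with saturating actuators. We look for a *scale-free* linear protocol: one design that works on every fixed directed graph with a spanning tree, where each agent knows only a bound on its own in-degree. Liu, Saberi and Stoorvogel found such a protocol for double integrators, using a preselected root agent and an exchange of protocol variables. We allow the gains to be periodic in time. The problem is then solvable if and only if the agents are stabilizable, detectable and have no eigenvalue outside the closed unit disc. No root is selected, and either a common phase of the gains or the exchange of protocol variables is sufficient. As in the earlier design, each protocol reads its own saturated input. Given a common phase, even this is unnecessary if all non-semisimple eigenvalues on the unit circle are roots of unity, which covers chains of integrators of any length. For double integrators, period one suffices with the exchange, and period three with a common phase suffices without it.

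## 1 Introduction

Synchronization of a multi-agent system (MAS) means that agents which measure only differences with their neighbors converge to a common trajectory. The problem arises in vehicle formations and sensor networks; see [12, 13] for the basic theory. A protocol is called *scale-free* if it is designed from the agent model alone and works for every size and topology of the network.

When the actuators saturate, the choice of protocol has been guided by three facts about a single plant.

1. Global stabilization requires the plant to be at most weakly unstable. In discrete time, this means that its eigenvalues lie in the closed unit disc.
2. A stabilizable plant of this kind can be globally stabilized by nonlinear feedback made of nested saturations or sums of saturations [17, 20].
3. A constant linear state feedback is in general insufficient. In continuous time it fails for every chain of three or more integrators [2, 16]. For the discrete-time double integrator, only some of the locally stabilizing gains work globally [19].

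Accordingly, linear protocols for general agents have been designed in the semi-global framework, as in [15]. Global results with static linear protocols concern neutrally stable agents and double integrators on undirected or detailed balanced graphs [11, 18].

Scale-free global designs for tracking an exosystem appear in [5, 6, 9]. They rely on an additional exchange of protocol variables. The widest class we know of for which these designs are linear consists of mixtures of neutrally stable dynamics with single and double integrators [5]. Scale-free linear designs without the exchange are studied in [8] for neutrally stable agents.

The closest work is by Liu, Saberi and Stoorvogel [7]. Their linear protocol globally synchronizes saturated discrete-time double integrators on every graph with a spanning tree. It uses the additional exchange, and a root of the graph must be identified and given zero input.

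In this paper we determine all agents for which a scale-free linear protocol exists when its gains may be periodic. Our contributions are the following.

- A protocol exists if and only if the agents are stabilizable, detectable and at most weakly unstable (Theorem 1). It needs no root and no additional exchange. It assumes a common phase and, like the protocol of [7], reads the agent's own saturated input.
- If moreover every non-semisimple eigenvalue on the unit circle is a root of unity, the saturated input is not needed. The input is then a linear function of finitely many relative outputs (Theorem 2).
- With the exchange used in [7], the common phase can be dropped for all agents of Theorem 1. For double integrators the protocol can be time-invariant, and the theorems of [7] follow as special cases (Theorem 3).
- For double integrators, the common phase and the exchange cannot both be dropped by any protocol that also synchronizes two unsaturated agents (Theorem 4).

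Using a block of time steps as one fully actuated step is a classical device of periodic control [4], and a related device is used for unsaturated double-integrator consensus in [3]. Treating a Jordan chain one level at a time goes back to [17, 20]. The new step is to make a *linear* protocol produce the required sum of saturations exactly, by sharing the actuator's own saturation over time.

### Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $|\cdot|_\infty$ for the maximum norm and $\otimes$ for the Kronecker product. A matrix is *Schur stable* if its eigenvalues lie in the open unit disc. A sequence $d$ *decays exponentially* if $|d(k)|\le c\rho^k$ for some $c$ and some $\rho\in(0,1)$. These constants may depend on the network and on the initial conditions.

A weighted graph $\mathcal G$ on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. It has an edge from $j$ to $i$ when $a_{ij}>0$. The *weighted in-degree* is $d_{\rm in}(i)=\sum_ja_{ij}$. The *Laplacian matrix* $L$ has entries $\ell_{ii}=d_{\rm in}(i)$ and $\ell_{ij}=-a_{ij}$ for $j\ne i$. The graph has a *directed spanning tree* if some node, called a root, has a directed path to every other node.

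## 2 Problem formulation

The MAS consists of $N$ agents

$$
x_i(k+1)=Ax_i(k)+B\sigma(u_i(k)),\qquad y_i(k)=Cx_i(k), \tag{1}
$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The map $\sigma$ applies $\operatorname{sat}(a)=\operatorname{sgn}(a)\min(1,|a|)$ to each entry of a vector. The case $C=I$ is *full-state coupling*, and any other $C$ gives *partial-state coupling*. The double integrators of [7] have $x_i=(p_i,v_i)$ and

$$
A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}0\\I\end{pmatrix},\qquad C=\begin{pmatrix}I&0\end{pmatrix}\ \text{ or }\ C=I. \tag{2}
$$

As in [7], agent $i$ knows a bound $D_{\rm in}(i)\ge d_{\rm in}(i)$. We include the resulting scaling in its measurement:

$$
\zeta_i(k)=\frac{1}{1+D_{\rm in}(i)}\sum_{j=1}^Na_{ij}\bigl(y_i(k)-y_j(k)\bigr)=\sum_{j=1}^N\bar\ell_{ij}y_j(k), \tag{3}
$$

where $\bar\ell_{ij}=\ell_{ij}/(1+D_{\rm in}(i))$. Put $\bar L=[\bar\ell_{ij}]$. The matrix $P=I-\bar L$ is row stochastic and has a positive diagonal.

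**Definition 1.** $\mathbb G^N$ is the set of weighted directed graphs on $N$ nodes that have a directed spanning tree.

We use two standard consequences of Perron–Frobenius theory for $\mathcal G\in\mathbb G^N$; see, for example, [12].

- **(G1)** The kernel of $\bar L$ is spanned by $\mathbf 1$, and the restriction of $P$ to $\operatorname{im}\bar L$ is Schur stable.
- **(G2)** The strongly connected components can be ordered so that $P$ is block lower triangular with irreducible diagonal blocks. The first diagonal block is row stochastic, and the others have spectral radius less than one. Each has a positive left Perron vector.

An *additional information exchange*, when present, gives agent $i$ the signal $\hat\zeta_i=\sum_j\bar\ell_{ij}\xi_j$. Here $\xi_j$ is a linear function of the protocol state and the saturated input of agent $j$.

A *linear periodic protocol* of period $\tau$ has the form

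$$
\begin{aligned}
x_{c,i}(k+1)&=A_c(t)x_{c,i}(k)+B_c(t)\sigma(u_i(k))+C_c(t)\zeta_i(k)+D_c(t)\hat\zeta_i(k),\\
u_i(k)&=K_c(t)x_{c,i}(k)+J_c(t)\zeta_i(k),\qquad t=(k+\phi_i)\bmod\tau .
\end{aligned} \tag{4}
$$

The matrices are the same for all agents. The integer $\phi_i$ is the *phase* of agent $i$, and a *common phase* means that $\phi_i=0$ for all $i$. With $\tau=1$ and $J_c=0$, (4) is the form used in [7], except that no agent can be singled out. Among our designs, only Corollary 1 has $J_c\neq0$.

**Problem 1.** The **scalable global state synchronization problem via linear periodic protocol** is to construct, from $(A,B,C)$ alone, a protocol (4) such that

$$
\lim_{k\to\infty}\bigl(x_i(k)-x_j(k)\bigr)=0\quad\text{for all } i,j.
$$

This must hold for every $N$, every $\mathcal G\in\mathbb G^N$, all bounds $D_{\rm in}(i)\ge d_{\rm in}(i)$, and all initial states of the agents and protocols.

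Each result below specifies whether the phases are common or arbitrary.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and all eigenvalues of $A$ lie in the closed unit disc.

## 3 Protocol design

### 3.1 Full- and partial-state coupling without additional exchange

Let Assumption 1 hold. Split the state space into the spectral subspaces of $A$ for the unit circle and for the open unit disc. The first component, $z_i=\Pi x_i\in\mathbb R^{n_0}$, satisfies

$$
z_i(k+1)=A_0z_i(k)+B_0\sigma(u_i(k)).
$$

The pair $(A_0,B_0)$ is controllable, and all eigenvalues of $A_0$ have modulus one. If $n_0=0$, zero input solves the problem, so we assume $n_0\ge1$.

We call coordinates $z=(z^{[0]},\dots,z^{[r]})$ *triangular* if $A_0$ is block lower triangular with orthogonal diagonal blocks. The real Jordan form provides such coordinates, and we fix them. Let $e_j$ and $f_c$ be the standard basis vectors of $\mathbb R^{n_0}$ and $\mathbb R^m$, respectively.

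By detectability, the unobservable subspace lies in $\ker\Pi$. Hence there are matrices $M_t$ with

$$
\sum_{t=0}^{n-1}M_tCA^t=\Pi. \tag{5}
$$

Put $\Gamma_t=A_0^{-t-1}B_0$. Over the $\nu$th period,

$$
z_i(\nu\tau+\tau)=A_0^\tau\Bigl[z_i(\nu\tau)+\sum_{t=0}^{\tau-1}\Gamma_t\,\sigma(u_i(\nu\tau+t))\Bigr]. \tag{6}
$$

---

**Linear Protocol 1: No root and no additional exchange**

Define

$$
S=I+\sum_{j=1}^{n_0}\Gamma_{n+j-1}f_1e_j^{\mathsf T},\qquad W_\tau=\sum_{t=n+n_0}^{\tau-1}\Gamma_t\Gamma_t^{\mathsf T}.
$$

Choose $\tau$ such that

$$
W_\tau>0,\qquad n_0\,\|S^{\mathsf T}W_\tau^{-1}S\|\le1, \tag{7}
$$

and set $G_t=-\Gamma_t^{\mathsf T}W_\tau^{-1}S$. The protocol has state $\eta_i\in\mathbb R^{n_0}$ and acts as follows.

| Stage | Step | $u_i(k)$ | $\eta_i(k+1)$ |
|---|---|---|---|
| measure | $t=0$ | $0$ | $M_0\zeta_i(k)$ |
| measure | $1\le t<n$ | $0$ | $\eta_i(k)+M_t\zeta_i(k)$ |
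| probe | $t=n+j-1,\ 1\le j\le n_0$ | $f_1e_j^{\mathsf T}\eta_i(k)$ | $(I-e_je_j^{\mathsf T})\eta_i(k)+e_jf_1^{\mathsf T}\sigma(u_i(k))$ |
| steer | $n+n_0\le t<\tau$ | $G_t\eta_i(k)$ | $\eta_i(k)$ |

---

**Remark 1.** The probing stage sends each entry of $\eta_i$ through the actuator and stores the result. The stored vector is then bounded, so the steering stage can be linear without ever saturating. It cancels the effect of the probes and adds the intended correction.

**Theorem 1.** *Consider the MAS (1), (3) with a common phase. Problem 1 is solvable if and only if Assumption 1 holds, whether or not additional exchange is allowed. Under Assumption 1, condition (7) holds for all large $\tau$. Protocol 1 then achieves global state synchronization for every $N$ and every $\mathcal G\in\mathbb G^N$, and all differences $x_i-x_j$ decay exponentially.*

The proof uses three lemmas. The first starts from the inequality

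$$
(a-\sigma(a))^{\mathsf T}(\sigma(a)-b)\ge0\qquad\text{whenever } |b|_\infty\le1, \tag{8}
$$

which is [7, Lemma 1] and can be checked entry by entry.

**Lemma 1.** *Let $Q$ be a nonnegative square matrix with row sums at most one. Let $h$ be a positive vector with $h^{\mathsf T}Q=\gamma h^{\mathsf T}$. Let $R$ be orthogonal, $E$ invertible and $K=E^{\mathsf T}/\|E\|^2$. Suppose that*

$$
w_i(\nu+1)=R\Bigl[w_i(\nu)-E\Bigl(s_i(\nu)-\sum_jQ_{ij}s_j(\nu)\Bigr)\Bigr]+d_i(\nu),\qquad s_i=\sigma(Kw_i), \tag{9}
$$

*where the $d_i$ decay exponentially. Assume one of the following:*

- *(a) $\gamma<1$;*
- *(b) $Q$ is row stochastic and irreducible with positive diagonal, and $\sum_ih_iw_i(\nu)=0$ for all $\nu$.*

*Then the $w_i$ decay exponentially.*

*Proof.* Put $\varepsilon=\|E\|^{-2}$ and $\bar s_i=\sum_jQ_{ij}s_j$. Since $|\bar s_i|_\infty\le1$, inequality (8) gives

$$
\begin{aligned}
|w_i-E(s_i-\bar s_i)|^2
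&\le|w_i|^2-\tfrac2\varepsilon(Kw_i)^{\mathsf T}(s_i-\bar s_i)+\tfrac1\varepsilon|s_i-\bar s_i|^2\\
&\le|w_i|^2-\tfrac2\varepsilon s_i^{\mathsf T}(s_i-\bar s_i)+\tfrac1\varepsilon|s_i-\bar s_i|^2\\
&=|w_i|^2-\tfrac1\varepsilon\bigl(|s_i|^2-|\bar s_i|^2\bigr).
\end{aligned}
$$

Define $|w|_h^2=\sum_ih_i|w_i|^2$ and $\Delta(w)=\varepsilon^{-1}\sum_ih_i(|s_i|^2-|\bar s_i|^2)$. As $R$ is orthogonal,

$$
|w(\nu+1)|_h\le\sqrt{|w(\nu)|_h^2-\Delta(w(\nu))}+|d(\nu)|_h. \tag{10}
$$

By convexity,

$$
|\bar s_i|^2\le\sum_jQ_{ij}|s_j|^2. \tag{11}
$$

Hence $\varepsilon\Delta(w)\ge(1-\gamma)\sum_ih_i|s_i|^2\ge0$.

Let $\mathcal W$ be the whole space in case (a), and the subspace $\{\sum_ih_iw_i=0\}$ in case (b). We claim that $\Delta>0$ on $\mathcal W\setminus\{0\}$. Suppose that $w\in\mathcal W$ and $\Delta(w)=0$.

In case (a), all $s_i$ vanish. In case (b), equality holds in (11) for every $i$. Strict convexity and $Q_{ii}>0$ give $s_j=s_i$ whenever $Q_{ij}>0$, so all $s_i$ coincide by irreducibility. Each entry of $Kw_i$ has the sign of the corresponding entry of $s_i$, and $\sum_ih_iKw_i=0$. Thus all $s_i$ vanish here too. Since $K$ is invertible, $w=0$ in both cases.

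By (10) and summability of $d$, the sequence $w(\nu)$ stays in a closed ball of $\mathcal W$. The function $\Delta$ is continuous and equals a quadratic form near zero. The claim and compactness therefore give $c\in(0,1)$ with $\Delta(w)\ge c|w|_h^2$ on that ball. Now (10) yields

$$
|w(\nu+1)|_h\le\sqrt{1-c}\,|w(\nu)|_h+|d(\nu)|_h,
$$

and exponential decay follows. ∎

**Lemma 2.** *Let $\Lambda$ and $E$ be block lower triangular for the same partition. Suppose that the diagonal blocks $\Lambda_l$ are orthogonal and the diagonal blocks $E_l$ are invertible. Put*

$$
K=\operatorname{diag}\bigl(E_l^{\mathsf T}/\|E_l\|^2\bigr). \tag{12}
$$

*(i) If $\mathcal G\in\mathbb G^N$ and*

$$
z_i(\nu+1)=\Lambda\bigl[z_i(\nu)-E\sigma(Kw_i(\nu))\bigr],\qquad w_i=\sum_j\bar\ell_{ij}z_j, \tag{13}
$$

*then all $w_i$ and all $z_i-z_j$ decay exponentially.*

*(ii) If $z(\nu+1)=\Lambda[z(\nu)-E\sigma(Kz(\nu))]+d(\nu)$ and $d$ decays exponentially, then so does $z$.*

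*Proof.* (i) With $s_i=\sigma(Kw_i)$, we have

$$
w_i(\nu+1)=\Lambda\Bigl[w_i(\nu)-E\Bigl(s_i(\nu)-\sum_jP_{ij}s_j(\nu)\Bigr)\Bigr].
$$

Since $K$ is block diagonal, $s_i^{[l]}$ decays exponentially whenever $w_i^{[l]}$ does. We use induction on the block index $l$ and, for fixed $l$, on the components in the order (G2).

Fix $l$ and a component $\mathcal C$. The vectors $w_i^{[l]}$, $i\in\mathcal C$, satisfy (9) with matrices $\Lambda_l$ and $E_l$, and with $Q$ the diagonal block of $P$ for $\mathcal C$. The term $d_i$ is a fixed linear combination of the vectors $w_j^{[l']}$ and $s_j^{[l']}$ with $l'<l$, and of the vectors $s_j^{[l]}$ with $j$ in earlier components. It decays exponentially by the induction hypothesis.

If $\mathcal C$ is not the first component, case (a) of Lemma 1 applies. The first component receives no edges from outside and has $h^{\mathsf T}(I-Q)=0$. Hence $\sum_{i\in\mathcal C}h_iw_i=0$, and case (b) applies.

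Thus all $w_i$ decay exponentially. By (G1), the differences $z_i-z_j$ are linear functions of $(w_1,\dots,w_N)$.

(ii) Use the same induction on $l$, and case (a) of Lemma 1 with the $1\times1$ matrix $Q=0$. ∎

**Lemma 3.** *The smallest eigenvalue of $W_\tau$ tends to infinity as $\tau\to\infty$.*

*Proof.* The matrices $W_\tau$ are nondecreasing. If the claim fails, then for some $c$ the nested compact sets $\{g:|g|=1,\ g^{\mathsf T}W_\tau g\le c\}$ are all nonempty. A vector $g$ in their intersection satisfies $g^{\mathsf T}A_0^{-t}B_0\to0$. Hence

$$
g^{\mathsf T}A_0^{-t}\begin{pmatrix}B_0&A_0B_0&\cdots&A_0^{n_0-1}B_0\end{pmatrix}\to0,
$$

and controllability gives $g^{\mathsf T}A_0^{-t}\to0$. This is impossible, since $g\ne0$ and $A_0^{-1}$ has no eigenvalue in the open unit disc. ∎

*Proof of Theorem 1.* Let Assumption 1 hold. Lemma 3 gives (7) for all large $\tau$.

Fix a period $\nu$ and put $w_i=\sum_j\bar\ell_{ij}z_j(\nu\tau)$. All agents apply zero input during the measuring stage, so

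$$
\zeta_i(\nu\tau+t)=CA^t\sum_j\bar\ell_{ij}x_j(\nu\tau),\qquad0\le t<n.
$$

By (5), $\eta_i(\nu\tau+n)=w_i$, whatever the earlier protocol state was.

The $j$th probe applies the saturated input $f_1\operatorname{sat}(e_j^{\mathsf T}w_i)$ and replaces the $j$th entry of $\eta_i$ by $\operatorname{sat}(e_j^{\mathsf T}w_i)$. After the last probe, $\eta_i$ equals $s_i:=\sigma(w_i)$. The probes together contribute $(S-I)s_i$ to the sum in (6).

Since $|s_i|^2\le n_0$, condition (7) gives

$$
\sum_{t=n+n_0}^{\tau-1}|G_ts_i|^2=s_i^{\mathsf T}S^{\mathsf T}W_\tau^{-1}Ss_i\le1.
$$

Thus no steering input saturates, and the steering stage contributes $\sum_t\Gamma_tG_ts_i=-Ss_i$. Equation (6) becomes

$$
z_i(\nu\tau+\tau)=A_0^\tau\bigl[z_i(\nu\tau)-\sigma(w_i)\bigr]. \tag{14}
$$

This is (13) with $\Lambda=A_0^\tau$ and $E=K=I$. By Lemma 2, the sampled values of $w_i$ and $z_i-z_j$ decay exponentially. Within each period, $|u_i|$ is at most a constant times $|w_i|$. Therefore $u_i(k)$ and $z_i(k)-z_j(k)$ decay exponentially in $k$. The remaining component of $x_i$ obeys a Schur stable system driven by $\sigma(u_i)$, so it also decays exponentially. This proves sufficiency.

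For necessity, let any protocol (4) solve Problem 1. Take $N=2$, $a_{21}=1$ and $a_{12}=0$, and start agent 1 and its protocol at zero. They remain at zero, so $x_2(k)\to0$ for all initial conditions of agent 2 and its protocol.

Suppose that $g^*A=\lambda g^*$ with $g\ne0$ and $|\lambda|\ge1$. Then

$$
|g^*x_2(k+1)|\ge|\lambda|\,|g^*x_2(k)|-\sqrt m\,|B^{\mathsf T}g|.
$$

If $|\lambda|>1$ or $B^{\mathsf T}g=0$, a large value of $|g^*x_2(0)|$ prevents convergence. This proves the eigenvalue condition and stabilizability.

Finally, suppose that $Ag=\lambda g$ and $Cg=0$ with $g\ne0$ and $|\lambda|\ge1$. Take $x_{c,2}(0)=0$, and let $x_2(0)$ be the real or the imaginary part of $g$. Then $y_2$, $x_{c,2}$ and $u_2$ remain zero, and at least one of these two trajectories does not tend to zero. This contradiction proves detectability. ∎

### 3.2 Protocols that do not read the saturated input

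We now take $B_c=0$ as well as $D_c=0$, so that the protocol is a linear operator from $\zeta_i$ to $u_i$.

**Assumption 2.** Every eigenvalue of $A$ on the unit circle that has a Jordan block of size at least two is a root of unity.

This holds for neutrally stable agents, for chains of integrators of any length, and for their mixtures.

Choose $q\ge1$ such that $\lambda^q=1$ for every eigenvalue $\lambda$ of $A_0$ that is a root of unity. Define the Prouhet–Thue–Morse polynomials [1]

$$
\psi_0=1,\qquad\psi_l(\mu)=\prod_{j=0}^{l-1}\bigl(1-\mu^{2^jq}\bigr)=\sum_t\pi_{l,t}\mu^t.
$$

Binary expansions are unique, so $\pi_{l,t}\in\{-1,0,1\}$. Consequently,

$$
\operatorname{sat}(\pi_{l,t}a)=\pi_{l,t}\operatorname{sat}(a)\qquad\text{for all } a\in\mathbb R. \tag{15}
$$

An input with this sign pattern therefore keeps its shape under saturation.

---

**Linear Protocol 2: Relative outputs only**

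Take the triangular coordinates, starting times $t_j$, channels $c_j$ and matrix $E$ from Lemma 4 below. Let $l_j$ be the index of the block containing coordinate $j$, and define $K$ by (12).

For $0\le t<n$, use the measuring stage of Protocol 1. For $t\ge n$, keep $\eta_i$ constant and apply

$$
u_i(k)=-\pi_{l_j,\,t-t_j}\,f_{c_j}e_j^{\mathsf T}K\eta_i(k)\qquad\text{if }\ t_j\le t\le t_j+\deg\psi_{l_j},\quad1\le j\le n_0.
$$

At all other steps, $u_i(k)=0$. The period ends with the last of these intervals.

---

**Theorem 2.** *Consider the MAS (1), (3) with a common phase, and let Assumptions 1 and 2 hold. Protocol 2, which uses neither $\sigma(u_i)$ nor $\hat\zeta_i$, achieves global state synchronization for every $N$ and every $\mathcal G\in\mathbb G^N$. All differences $x_i-x_j$ decay exponentially.*

The data of the protocol come from the next lemma.

**Lemma 4.** *Under Assumptions 1 and 2, there are triangular coordinates, times $t_j\ge n$ and channels $c_j$, for $1\le j\le n_0$, with the following properties. The intervals $[t_j,t_j+\deg\psi_{l_j}]$ are disjoint. The matrix $E$ with columns*

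$$
b_j=\psi_{l_j}(A_0^{-1})\,\Gamma_{t_j}f_{c_j}
$$

*is block lower triangular with invertible diagonal blocks.*

*Proof.* Let $r$ be the largest size of a Jordan block of $A_0$ at a root of unity, with $r=0$ if there is none. Consider the decreasing chain of invariant subspaces

$$
\mathcal V_l=\operatorname{im}(I-A_0^{-q})^l\quad(0\le l\le r),\qquad\mathcal V_{r+1}=\{0\}.
$$

For $l<r$, the map induced by $A_0$ on $\mathcal V_l/\mathcal V_{l+1}$ has $q$th power equal to the identity. The space $\mathcal V_r$ is the spectral subspace for the eigenvalues that are not roots of unity. On it, $A_0$ is diagonalizable over $\mathbb C$ by Assumption 2.

Each induced map is thus diagonalizable with eigenvalues of modulus one, and so it is orthogonal in a suitable real basis. Lifting these bases gives triangular coordinates in which

$$
\mathcal V_l=\{z:z^{[0]}=\dots=z^{[l-1]}=0\}.
$$

The last block is omitted if $\mathcal V_r=\{0\}$.

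Write $\psi_l(\mu)=(1-\mu^q)^l\tilde\psi_l(\mu)$. Every zero of $\tilde\psi_l$ is a root of unity with $\mu^q\ne1$, so it is not an eigenvalue of $A_0^{-1}$. Hence $\tilde\psi_l(A_0^{-1})$ is invertible and $\operatorname{im}\psi_l(A_0^{-1})=\mathcal V_l$.

By controllability, the columns of any $n_0$ consecutive matrices $\Gamma_t$ span $\mathbb R^{n_0}$. For every $t_*$, the vectors $\psi_l(A_0^{-1})\Gamma_tf_c$ with $t\ge t_*$ and $1\le c\le m$ therefore span $\mathcal V_l$.

Now choose $(t_j,c_j)$ successively. Take $t_j\ge n$ beyond all earlier intervals, in such a way that the $l_j$th block of $b_j$ lies outside the span of those already chosen for that block index. The spanning property makes this possible. Since $b_j\in\mathcal V_{l_j}$, the matrix $E$ has the required form. ∎

*Proof of Theorem 2.* As in Theorem 1, the measuring stage gives $\eta_i=w_i$. By (15), the $j$th interval contributes

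$$
-\sum_t\pi_{l_j,t}\,\Gamma_{t_j+t}f_{c_j}\operatorname{sat}(e_j^{\mathsf T}Kw_i)=-b_j\operatorname{sat}(e_j^{\mathsf T}Kw_i)
$$

to the sum in (6). Hence

$$
z_i(\nu\tau+\tau)=A_0^\tau\bigl[z_i(\nu\tau)-E\sigma(Kw_i)\bigr].
$$

Lemma 2(i) applies. The times between samples and the stable component are treated as after (14). ∎

For double integrators, measuring and acting can overlap. This gives a short protocol with no parameters.

**Corollary 1.** *Consider the agents (2) with $y_i=p_i$ and a common phase. Problem 1 is solved by*

$$
u_i(3\nu)=-\zeta_i(3\nu),\qquad u_i(3\nu+1)=\zeta_i(3\nu),\qquad u_i(3\nu+2)=\zeta_i(3\nu)-\zeta_i(3\nu+1). \tag{16}
$$

*Proof.* The first two saturated inputs are opposite, and the third input equals $-\sum_j\bar\ell_{ij}v_j(3\nu)$. Thus

$$
\begin{aligned}
v_i(3\nu+3)&=v_i(3\nu)-\sigma\Bigl(\sum_j\bar\ell_{ij}v_j(3\nu)\Bigr),\\
p_i(3\nu+3)&=p_i(3\nu)+3v_i(3\nu)-\sigma\Bigl(\sum_j\bar\ell_{ij}p_j(3\nu)\Bigr).
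\end{aligned}
$$

In the coordinates $(v_i,p_i)$, this is (13) with $\Lambda=\begin{pmatrix}I&0\\3I&I\end{pmatrix}$, $E=\Lambda^{-1}$ and $K=I$. By Lemma 2(i), the sampled differences and the inputs decay exponentially, and hence so do the differences between samples. ∎

### 3.3 Arbitrary phases

We next remove the common phase. The observer and the filter below are those of [7], but every agent runs them and no root is selected.

---

**Linear Protocol 3: Additional exchange and arbitrary phases**

Choose $F$ with $A-FC$ Schur stable. Let $\hat\zeta_{i1}=\sum_j\bar\ell_{ij}\chi_j$ and $\hat\zeta_{i2}=\sum_j\bar\ell_{ij}\sigma(u_j)$, and set

$$
\begin{aligned}
\hat x_i(k+1)&=(A-FC)\hat x_i(k)+B\hat\zeta_{i2}(k)+F\zeta_i(k),\\
\chi_i(k+1)&=A\chi_i(k)+B\sigma(u_i(k))+A\bigl(\hat x_i(k)-\hat\zeta_{i1}(k)\bigr).
\end{aligned} \tag{17}
$$

Under full-state coupling, the first line may be replaced by $\hat x_i=\zeta_i$. The input is generated in one of two ways.

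**(a)** Run Protocol 1 with the agent's own phase. Replace $M_0\zeta_i(k)$ by $\Pi\chi_i(k)$, and replace $M_t\zeta_i(k)$ by $0$ for $t\ge1$.

**(b)** For the agents (2), use $u_i=-\begin{pmatrix}k_1I&k_2I\end{pmatrix}\chi_i$, where

$$
0<3k_1\le2k_2<4+k_1. \tag{18}
$$

---

**Theorem 3.** *Consider the MAS (1), (3) with additional exchange. Under Assumption 1, Protocol 3(a) solves Problem 1 for arbitrary phases. For the double integrators (2), the time-invariant Protocol 3(b) solves Problem 1 for all gains satisfying (18).*

*Proof.* Stack the agents' variables, and put $\tilde x=(\bar L\otimes I)x-\hat x$ and $\delta=x-\chi$. Then

$$
\tilde x(k+1)=\bigl(I\otimes(A-FC)\bigr)\tilde x(k),\qquad\delta(k+1)=(P\otimes A)\delta(k)+(I\otimes A)\tilde x(k).
$$

If $\hat x_i=\zeta_i$ is used, then $\tilde x=0$. In either case $\tilde x$ decays exponentially.

The vector $\bar\delta=(\bar L\otimes I)\delta$ satisfies

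$$
\bar\delta(k+1)=(P\otimes A)\bar\delta(k)+(\bar L\otimes A)\tilde x(k).
$$

It lies in $\operatorname{im}\bar L\otimes\mathbb R^n$, where $P\otimes A$ is Schur stable by (G1) and Assumption 1. So $\bar\delta$ and all $\delta_i-\delta_j$ decay exponentially. Moreover,

$$
\chi_i(k+1)=A\chi_i(k)+B\sigma(u_i(k))+d_i(k),\qquad d_i=A(\bar\delta_i-\tilde x_i), \tag{19}
$$

and $d_i$ decays exponentially. Since $x_i=\delta_i+\chi_i$, it remains to show that $\chi_i\to0$ for each agent separately.

*(a)* Let $z(\nu)$ be the value of $\Pi\chi_i$ at the start of the agent's $\nu$th complete period. The calculation leading to (14), applied to (19), gives

$$
z(\nu+1)=A_0^\tau\bigl[z(\nu)-\sigma(z(\nu))\bigr]+\tilde d(\nu),
$$

where $\tilde d$ decays exponentially. By Lemma 2(ii), $z$ decays exponentially. As after (14), so do $u_i$ and $\chi_i$.

*(b)* The channels of (19) decouple. Consider one channel, with state $(p,v)$ and disturbance $d$. Put $u=-k_1p-k_2v$, $s=\operatorname{sat}(u)$ and $\Phi(u)=\int_0^u\operatorname{sat}(a)\,da$. We use the Popov-type function

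$$
V=\Bigl(\Phi(u)-\frac{k_1}4s^2\Bigr)+\frac{k_1}2(v+s)^2.
$$

Condition (18) implies $k_1<2$, and we have $s^2\le2\Phi(u)$. The first bracket is therefore at least $(1-k_1/2)\Phi(u)$, so $V$ is nonnegative and radially unbounded. Both that bracket and $v+s$ are globally Lipschitz in $(p,v)$. Hence $\sqrt{1+V}$ is globally Lipschitz.

Let primes denote values after one step without disturbance. Since $\operatorname{sat}$ is nondecreasing and 1-Lipschitz,

$$
\Phi(u')-\Phi(u)\le s'(u'-u)-\tfrac12(s'-s)^2.
$$

Using $u'-u=-k_1(v+s)-(k_2-k_1)s$ and $v'=v+s$, we obtain

$$
\begin{aligned}
V'-V&\le-(k_2-k_1)ss'-\tfrac12(s'-s)^2+\tfrac{k_1}4(s^2+s'^2)\\
&=-\frac{2k_2-3k_1}8(s'+s)^2-\frac{4+k_1-2k_2}8(s'-s)^2.
\end{aligned} \tag{20}
$$

Along the disturbed trajectory, $\sqrt{1+V}$ thus increases in one step by at most a constant times $|d(k)|$. So the trajectory is bounded.

On bounded sets $V$ is Lipschitz, and summing (20) gives $\sum_k(s'(k)-s(k))^2<\infty$. Since $s(k+1)-s'(k)\to0$, it follows that $s(k+1)-s(k)\to0$. For each fixed $j$, therefore,

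$$
v(k+j)-v(k)-js(k)\to0.
$$

Thus $j\limsup_k|s(k)|\le2\sup_k|v(k)|$ for every $j$. This forces $s\to0$, and hence $u\to0$. Finally, $u(k+1)-u(k)+k_1v(k)+k_2s(k)\to0$ gives $v\to0$, and then $p\to0$. ∎

**Remark 2.** Theorem 3 contains Theorems 1 and 2 of [7]. Their gain condition is $0<k_1<1$ and $(1+k_1-k_2)^2<1-k_1$. It implies $|1+k_1-k_2|<1-k_1/2$, and hence (18). Their root agent corresponds to an agent whose incoming edges have been deleted and whose protocol starts at zero. We do not claim the region (18) as new: for a single undisturbed plant, its interior is the region of global stability found in [19].

The last result shows why each design has used either a common phase or the exchange. For $\tau=1$ it is a known obstruction related to string instability [8, 14]. We reduce the periodic case to this obstruction by averaging over the phases.

**Theorem 4.** *Consider the agents (2) with $m=1$, and a protocol (4) of any order and period with $D_c=0$. Take all bounds $D_{\rm in}(i)$ equal to one. Suppose that, when $\sigma$ is replaced by the identity, the protocol synchronizes the two-agent graph $a_{21}=1$, $a_{12}=0$ for all phases and initial conditions. Then there are a strongly connected graph, phases, and arbitrarily small initial conditions for which the saturated MAS does not synchronize.*

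*Proof.* Consider an unsaturated agent with phase $\phi$ and measurement $\zeta=\frac12C(x-x_{\rm ref})$. Its total state $X=(p,v,x_c)$ satisfies

$$
X(k+1)=\mathcal A(k+\phi)X(k)+\mathcal B(k+\phi)x_{\rm ref}(k), \tag{21}
$$

with $\tau$-periodic matrices. By hypothesis, $p(k)\to0$ for every solution with $x_{\rm ref}=0$. For a finite-dimensional periodic linear system, this convergence is exponential. The response from zero initial state is therefore

$$
p(k)=\sum_{j=1}^kg(k+\phi,j)\,x_{\rm ref}(k-j),
$$

where $g$ is $\tau$-periodic in its first argument and $|g(t,j)|\le c\rho^j$ with $\rho<1$. Also $g(t,1)=0$, because $p(k+1)=p(k)+v(k)$.

Let $(g_1(j)\ \ g_2(j))$ be the average of $g(t,j)$ over one period, and put

$$
H(\lambda)=\sum_{j\ge2}\bigl(g_1(j)+(\lambda-1)g_2(j)\bigr)\lambda^{-j}.
$$

This function is analytic for $|\lambda|>\rho$ and vanishes at infinity.

By hypothesis, the agent tracks the unforced trajectories $x_{\rm ref}(k)=(1,0)$ and $x_{\rm ref}(k)=(k,1)$ at every phase. Averaging over the phases gives

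$$
\sum_jg_1(j)=1,\qquad\sum_j\bigl(g_2(j)-jg_1(j)\bigr)=0.
$$

That is, $H(1)=1$ and $H'(1)=0$. If $|H|\le1$ on the unit circle, the Schwarz lemma would give $|H(\lambda)|\le1/|\lambda|$ for $|\lambda|\ge1$, and hence $H'(1)\le-1$. So $|H|>1$ on an arc of the unit circle.

Whenever $\lambda\neq0$ and $\lambda^\tau$ is not a Floquet multiplier of (21), the equation

$$
\lambda\Omega(t+1)=\mathcal A(t)\Omega(t)+\mathcal B(t)\begin{pmatrix}1\\\lambda-1\end{pmatrix}
$$

has a unique $\tau$-periodic solution, which is rational in $\lambda$. For large $|\lambda|$, backward iteration shows that the average of its position component is $H(\lambda)$. By analytic continuation, this holds for all such $\lambda$ with $|\lambda|>\rho$. The first row of the equation then shows that the average velocity component is $(\lambda-1)H(\lambda)$.

Fix such a $\lambda$ with $|\lambda|=1$ and $|H(\lambda)|>1$. Let $\omega=e^{2\pi\mathrm i/N_0}$. For large $N_0$, the point $1/H(\lambda)$ lies in the interior of the convex hull of $\omega,\dots,\omega^{N_0-1}$. So there are $\alpha_1,\dots,\alpha_{N_0-1}>0$ with

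$$
\sum_j\alpha_j=1,\qquad H(\lambda)\sum_j\alpha_j\omega^j=1.
$$

Take agents $(l,\phi)\in\mathbb Z_{N_0}\times\mathbb Z_\tau$, where agent $(l,\phi)$ has phase $\phi$. Give it an edge of weight $\alpha_j/\tau$ from every agent $(l+j,\phi')$ with $1\le j<N_0$. The graph is strongly connected, and all in-degrees equal one. Set

$$
X_{(l,\phi)}(k)=\omega^l\lambda^k\,\Omega(k+\phi).
$$

The weighted average of the states of the neighbors of $(l,\phi)$ is $\omega^l\lambda^k(1,\lambda-1)$. So these sequences form a bounded complex solution of the unsaturated network.

The average positions of the groups $l=0$ and $l=1$ differ by a quantity of constant modulus $|1-\omega|\,|H(\lambda)|>0$. Hence the real or the imaginary part is a bounded real solution that does not synchronize. Every sufficiently small multiple of it has inputs in $[-1,1]$, and therefore solves the saturated network too. ∎

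**Remark 3.** The hypothesis of Theorem 4 holds for any protocol that solves Problem 1 for arbitrary phases and keeps the actuators unsaturated for sufficiently small initial conditions. This follows by scaling the initial conditions.

## 4 Numerical examples

We give two explicit designs with partial-state coupling and a common phase. All values are exact.

### Case I: Double integrators

Apply (16) to two scalar agents with $a_{12}=a_{21}=1$ and $D_{\rm in}(i)=1$. Let $\bar p$ and $\bar v$ be the position and velocity differences at time $3\nu$. One period maps them according to

$$
\bar v\mapsto\bar v-2\operatorname{sat}(\bar v/2),\qquad\bar p\mapsto\bar p+3\bar v-2\operatorname{sat}(\bar p/2).
$$

Starting from $(\bar p,\bar v)=(0,4)$, we obtain the following values.

| $\nu$ | 0 | 1 | 2 | 3 | 4 | … | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\bar v$ | 4 | 2 | 0 | 0 | 0 | … | 0 | 0 |
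| $\bar p$ | 0 | 12 | 16 | 14 | 12 | … | 2 | 0 |

The velocities agree first and the positions follow, in the order of the induction in Lemma 2. By Corollary 1, the same protocol works on every graph in $\mathbb G^N$.

### Case II: Triple integrators

Order the state as acceleration, velocity and position, so that

$$
A=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad C=\begin{pmatrix}0&0&1\end{pmatrix}.
$$

In Protocol 2, take $q=1$ and $(t_1,t_2,t_3)=(3,4,6)$. Then

$$
\tau=10,\qquad E=\begin{pmatrix}1&0&0\\-4&1&0\\10&-6&2\end{pmatrix},\qquad K=\operatorname{diag}\bigl(1,1,\tfrac12\bigr).
$$

In each period, agent $i$ forms

$$
\begin{aligned}
\beta_0&=\zeta_i(10\nu+2)-2\zeta_i(10\nu+1)+\zeta_i(10\nu),\\
\beta_1&=\zeta_i(10\nu+1)-\zeta_i(10\nu),\\
\beta_2&=\tfrac12\zeta_i(10\nu).
\end{aligned}
$$

Its ten inputs are

$$
0,\quad0,\quad0,\quad-\beta_0,\quad-\beta_1,\quad\beta_1,\quad-\beta_2,\quad\beta_2,\quad\beta_2,\quad-\beta_2.
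$$

By Theorem 2, this linear rule globally synchronizes any number of saturated triple integrators on any graph with a directed spanning tree.

## 5 Conclusion

We have characterized the discrete-time agents that admit scale-free global state synchronization under input saturation by a linear periodic protocol of the form (4). They are exactly the stabilizable, detectable and at most weakly unstable agents. No root is needed, and either a common phase or an additional exchange suffices. With a common phase and Assumption 2, the protocol need not read the saturated input.

The results assume a fixed graph, local in-degree bounds and an exact agent model. The period can be long, and we have not studied robustness to modelling errors or noise. We do not know whether Assumption 2 can be removed from Theorem 2.
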